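# A Short Extremal Proof of the Multilinear Equivalence for Hypergraph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hypergraph matching asks for the maximum of a cubic score over the set of assignment matrices. Nguyen, Tudisco, Gautier and Hein showed that, under a semidefiniteness condition, this score can be replaced by its symmetric trilinear form. Their proof combines nine instances of the condition so that all unwanted terms cancel. We prove the full theorem with two instances and no cancellation: a maximizing triple remains maximizing when one of its entries is copied over another, and two such copies make it constant. The same argument works for tensors of every order, a generalization about which those authors asked.

## 1 Introduction

Correspondence problems in computer vision are often solved by comparing triples of points, since the angles of a triangle are unchanged by scaling and rotation. The quality of a matching is then a cubic polynomial $S(\mathbf x)=F(\mathbf x,\mathbf x,\mathbf x)$, where $F$ is a symmetric trilinear form. The form is more convenient than the polynomial, because optimizing one of its arguments is a linear assignment problem. The main theorem of Nguyen *et al.* [1, Theorem 3.3] gives conditions under which the two have the same maximum.

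This paper gives a simpler proof of that theorem. Instead of estimating $F(\mathbf x,\mathbf y,\mathbf z)$ directly, we look at the best triple that can be formed from $\mathbf x,\mathbf y,\mathbf z$, with repetitions allowed. The hypothesis bounds its value by the average of two competitors, so both competitors are best triples as well. Using this observation twice gives a constant best triple.

Section 3 states the theorem, compares the two arguments, and extends the result to higher orders. The proofs are collected in the appendix and use no outside results. The proof of the main theorem comes first there and is independent of the others.

### 1.1 Related Work

The closest work is [1], whose proof is the simplest one known to us. It follows the method of Nguyen, Gautier and Hein [2], who treat convex quartics by expanding and adding several instances of the Hessian inequality. Chen *et al.* [3] use the same method for inhomogeneous quartics.

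For higher orders, Chen, He, Li and Zhang [4] introduce classes of nonnegative symmetric tensors that generalize convex quartics, and apply them to polynomial and tensor optimization. Section 3.1 is close in spirit to their work, and we claim no priority over it. Gurvits and Leake [5, Theorem 3.5] show that minimizers of a symmetric multilinear form are constant tuples by freezing all but two arguments. They assume a convex feasible set with no minimizer on its relative boundary, so their result does not cover assignment matrices.

Copying one part of an optimizer over another is a classical idea. It appears in Zykov's symmetrization [6] and in the proof of the chessboard estimate by Fröhlich, Israel, Lieb and Simon [7]. Our contribution is to observe that this idea replaces the computation in [1].

### 1.2 Notation

Bold letters stand for vectors in $\mathbb R^n$, with $\mathbf e_i$ the standard basis and $\mathbf 1$ the all-ones vector. A function of several vectors is *symmetric* if their order does not affect its value. The *score* of a symmetric multilinear form $F$ is $S(\mathbf x)=F(\mathbf x,\dots,\mathbf x)$. Constraint sets are nonempty.

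## 2 Hypergraph Matching Formulation

An injective matching of $n_1$ points into $n_2\ge n_1$ points is encoded by a zero-one matrix with exactly one $1$ in each row and at most one in each column. Flattening these matrices gives a set $M\subset\{0,1\}^n$, where $n=n_1n_2$. A symmetric affinity tensor $\mathcal F$ defines
$$F(\mathbf x,\mathbf y,\mathbf z)=\sum_{i,j,k=1}^n\mathcal F_{ijk}\,\mathbf x_i\mathbf y_j\mathbf z_k,$$
and the task is to maximize its score over $M$. The main theorem allows any compact set $D$ in place of $M$.

## 3 Mathematical Foundations via an Extremal Argument

**Theorem 3.1** (Nguyen *et al.* [1, Theorem 3.3]). *Let $F$ be a symmetric trilinear form on $\mathbb R^n$ with score $S$, and let $D\subset\mathbb R^n$ be compact. Each statement below implies the next.*

1) *$\nabla^2S(\mathbf x)\succeq0$ for every $\mathbf x\in D$.*

2) *$F(\mathbf x,\mathbf y-\mathbf z,\mathbf y-\mathbf z)\ge0$ whenever $\mathbf x,\mathbf y,\mathbf z\in D$.*

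3) *$F(\mathbf x,\mathbf y,\mathbf z)\le\max\{S(\mathbf x),S(\mathbf y),S(\mathbf z)\}$ whenever $\mathbf x,\mathbf y,\mathbf z\in D$.*

4) $\displaystyle\max_{\mathbf x,\mathbf y,\mathbf z\in D}F(\mathbf x,\mathbf y,\mathbf z)=\max_{\mathbf x,\mathbf y\in D}F(\mathbf x,\mathbf x,\mathbf y)=\max_{\mathbf x\in D}S(\mathbf x).$

The first and last implications are immediate, and we treat them as [1] does. The substance is 2) ⇒ 3). Expanded, statement 2) reads
$$2F(\mathbf a,\mathbf b,\mathbf c)\le F(\mathbf a,\mathbf b,\mathbf b)+F(\mathbf a,\mathbf c,\mathbf c)\qquad(\mathbf a,\mathbf b,\mathbf c\in D).\tag{1}$$
This is the only algebra that the implication needs. By (1), each move in
$$(\mathbf a,\mathbf b,\mathbf c)\longrightarrow(\mathbf a,\mathbf b,\mathbf b)\longrightarrow(\mathbf b,\mathbf b,\mathbf b)$$
takes a maximizer of $F$ on $\{\mathbf x,\mathbf y,\mathbf z\}^3$ to another maximizer.

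**Discussion.** Three points give nine instances of 2), since there are three choices for the first argument and three for the difference. The proof in [1] uses all of them. Three bound $F(\mathbf x,\mathbf y,\mathbf z)$ by a sum of mixed terms, and the other six bound that sum by scores.

With $\mathbf s=\mathbf x+\mathbf y+\mathbf z$, that computation can be condensed into the polarized form of the classical factorization of $x^3+y^3+z^3-3xyz$:
$$\begin{aligned}&2\big(S(\mathbf x)+S(\mathbf y)+S(\mathbf z)\big)-6F(\mathbf x,\mathbf y,\mathbf z)\\&\quad=F(\mathbf s,\mathbf x-\mathbf y,\mathbf x-\mathbf y)+F(\mathbf s,\mathbf y-\mathbf z,\mathbf y-\mathbf z)+F(\mathbf s,\mathbf z-\mathbf x,\mathbf z-\mathbf x).\end{aligned}\tag{2}$$
This is shorter to write, but the same nine instances must still be expanded and collected. The extremal proof uses two. No choice of weights lets a summation proof match this count, in the following sense.

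**Proposition 3.2.** *Let $\mathbf x,\mathbf y,\mathbf z$ be linearly independent, and fix $\lambda_1,\lambda_2,\lambda_3\in\mathbb R$. Suppose that a fixed nonnegative combination of the left-hand sides of the nine instances equals*
$$\lambda_1S(\mathbf x)+\lambda_2S(\mathbf y)+\lambda_3S(\mathbf z)-F(\mathbf x,\mathbf y,\mathbf z)$$
*for every symmetric trilinear form $F$. Then at least five of its weights are positive.*

Identity (2) gives slightly more than 3): it bounds $F(\mathbf x,\mathbf y,\mathbf z)$ by the mean of the three scores. The extremal proof gives this too, because it uses only symmetry and (1). Both properties are inherited by
$$F(\mathbf a,\mathbf b,\mathbf c)-\tfrac13\big(S(\mathbf a)+S(\mathbf b)+S(\mathbf c)\big),$$
since the subtracted term satisfies (1) with equality. This function vanishes on constant triples, so it is nonpositive on $D^3$.

### 3.1 Extension to Tensors of Arbitrary Order

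The conclusion of [1] asks whether the theorem can be carried beyond orders three and four. A copying move involves only two arguments, so the order plays no role in it. Below, $d\ge3$, and $W$ denotes a list of $d-2$ vectors.

**Theorem 3.3.** *Let $F$ be a symmetric $d$-linear form on $\mathbb R^n$ with score $S$, and let $D\subset\mathbb R^n$ be compact. Each statement below implies the next.*

1′) *$F(W,\cdot,\cdot)\succeq0$ for every $W\in D^{d-2}$.*

2′) *$F(W,\mathbf y-\mathbf z,\mathbf y-\mathbf z)\ge0$ whenever $W\in D^{d-2}$ and $\mathbf y,\mathbf z\in D$.*

3′) *$F(\mathbf x^1,\dots,\mathbf x^d)\le\max_iS(\mathbf x^i)$ whenever $\mathbf x^1,\dots,\mathbf x^d\in D$.*

4′) *$\max_{D^d}F=\max_DS$.*

For $d=3$, statement 1′) is the Hessian condition 1). For $d\ge4$, the Hessian condition alone is insufficient. To see this, take $S(\mathbf x)=\mathbf x_1\cdots\mathbf x_d$ and $D=\{\mathbf e_1,\dots,\mathbf e_d\}$. Both $S$ and $\nabla^2S$ vanish on $D$, but $F(\mathbf e_1,\dots,\mathbf e_d)=1/d!>0$.

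As in [1], the hypothesis can be enforced on $M$ by adding a form whose score is constant there. We borrow from [2] the device of raising the order with factors $\langle\mathbf 1,\mathbf x\rangle$, and set
$$G(\mathbf x^1,\dots,\mathbf x^d)=\sum_{i<j}\langle\mathbf x^i,\mathbf x^j\rangle\prod_{k\ne i,j}\frac{\langle\mathbf 1,\mathbf x^k\rangle}{n_1}.$$

**Proposition 3.4.** *Let $F$ be a symmetric $d$-linear form, and let $L$ be the largest spectral norm of the matrices $F(\mathbf e_{i_1},\dots,\mathbf e_{i_{d-2}},\cdot,\cdot)$. If $\alpha\ge n_1^{d-2}L$, then the symmetric $d$-linear form $F+\alpha G$ satisfies 2′) for $D=M$. Its score on $M$ is $S+\alpha\binom d2n_1$.*

Matching problems of every order therefore have an exact multilinear reformulation.

## 4 Conclusion and Outlook

The main theorem of [1] follows from the fact that a maximizer remains a maximizer when one entry is copied over another. This removes the summation from its proof and extends the theorem to every order. We have not tested how block coordinate ascent performs on the higher-order forms of Proposition 3.4.

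## Appendix

**Proof of Theorem 3.1.**

- **1) ⇒ 2).** Differentiating $S(\mathbf x+t\mathbf v)$ twice at $t=0$ gives $\langle\mathbf v,\nabla^2S(\mathbf x)\mathbf v\rangle=6F(\mathbf x,\mathbf v,\mathbf v)$. Take $\mathbf v=\mathbf y-\mathbf z$.

- **2) ⇒ 3).** Let $(\mathbf a,\mathbf b,\mathbf c)$ be any maximizer of $F$ on the finite set $\{\mathbf x,\mathbf y,\mathbf z\}^3$. By 2),
$$2F(\mathbf a,\mathbf b,\mathbf c)\le F(\mathbf a,\mathbf b,\mathbf b)+F(\mathbf a,\mathbf c,\mathbf c).$$
Neither term on the right exceeds the maximum, so both equal it. Thus $(\mathbf a,\mathbf b,\mathbf b)$ is a maximizer, and by symmetry so is $(\mathbf b,\mathbf b,\mathbf a)$. The same step applied to this triple shows that $(\mathbf b,\mathbf b,\mathbf b)$ is a maximizer. Hence $F(\mathbf x,\mathbf y,\mathbf z)\le S(\mathbf b)$, with $\mathbf b\in\{\mathbf x,\mathbf y,\mathbf z\}$.

- **3) ⇒ 4).** The three maxima exist by compactness. They range over successively smaller sets of triples, and by 3) the first is at most the last. ∎

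**Proof of Proposition 3.2.** Let $(\mathbf u,\mathbf v,\mathbf w)$ denote any ordering of $\mathbf x,\mathbf y,\mathbf z$. Write $p_{uv}$ for the weight of $F(\mathbf u,\mathbf u-\mathbf v,\mathbf u-\mathbf v)$ and $q_u$ for the weight of $F(\mathbf u,\mathbf v-\mathbf w,\mathbf v-\mathbf w)$. By linear independence, the ten values of $F$ on unordered triples from $\{\mathbf x,\mathbf y,\mathbf z\}$ can be prescribed freely, so we may compare their coefficients.

The coefficient of $F(\mathbf x,\mathbf y,\mathbf z)$ gives $q_x+q_y+q_z=\frac12$, so we may assume $q_x>0$. The coefficients of $F(\mathbf u,\mathbf u,\mathbf v)$ and $F(\mathbf u,\mathbf v,\mathbf v)$ give
$$2p_{uv}=p_{vu}+q_v,\qquad 2p_{vu}=p_{uv}+q_u.$$
Hence $3p_{uv}=q_u+2q_v$, and $p_{xy},p_{yx},p_{xz},p_{zx}$ are positive along with $q_x$. ∎

**Proof of Theorem 3.3.**

- **1′) ⇒ 2′).** Evaluate the quadratic form at $\mathbf y-\mathbf z$.

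- **2′) ⇒ 3′).** Let $(W,\mathbf b,\mathbf c)$ be any maximizer of $F$ on $\{\mathbf x^1,\dots,\mathbf x^d\}^d$. Since $2F(W,\mathbf b,\mathbf c)\le F(W,\mathbf b,\mathbf b)+F(W,\mathbf c,\mathbf c)$, the tuple $(W,\mathbf b,\mathbf b)$ is also a maximizer. By symmetry, any entry of a maximizer may be copied over any other. Copying $\mathbf b$ over each remaining entry in turn shows that the maximum is $S(\mathbf b)$.

- **3′) ⇒ 4′).** Both maxima exist by compactness. Statement 3′) gives "$\le$", and constant tuples give "$\ge$". ∎

**Proof of Proposition 3.4.** Every $\mathbf x\in M$ satisfies $\langle\mathbf 1,\mathbf x\rangle=\langle\mathbf x,\mathbf x\rangle=n_1$, so $G(\mathbf x,\dots,\mathbf x)=\binom d2n_1$.

Now let $W\in M^{d-2}$ and $\mathbf v=\mathbf y-\mathbf z$ with $\mathbf y,\mathbf z\in M$. Since $\langle\mathbf 1,\mathbf v\rangle=0$, only the pair $(i,j)=(d-1,d)$ contributes to $G(W,\mathbf v,\mathbf v)$, which therefore equals $\|\mathbf v\|_2^2$. Each vector in $W$ is a sum of $n_1$ basis vectors, so $|F(W,\mathbf v,\mathbf v)|\le n_1^{d-2}L\|\mathbf v\|_2^2$. Therefore
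$$(F+\alpha G)(W,\mathbf v,\mathbf v)\ge\big(\alpha-n_1^{d-2}L\big)\|\mathbf v\|_2^2\ge0.\qquad∎$$
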